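# Followers' Uncertainty in Robust Stackelberg Games: Sharp Bounds on the Leader's Utility and a Reversal in Flat Channels with Sum-Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsaeefard, van der Schaar and Sharafat argued that a Stackelberg leader always gains when its followers guard against worst-case errors in the interference they observe. We determine when this is so, for errors of any size and any number of followers and dimensions. We assume that the followers' utilities are strictly concave in their actions and convex and nonincreasing in the interference, that their actions are strategic substitutes, and that their normalized interference matrices are P-matrices. Under per-dimension limits on the actions, we give the best possible upper and lower bounds on the change in the leader's utility. The leader is guaranteed not to lose if and only if the gains into its receiver satisfy a sign condition on every subset of followers. For throughput games with sum-power constraints in frequency-flat channels, the effect is reversed. Under the same condition and its counterpart for the gains out of the leader's transmitter, uncertainty never helps the leader, and the loss can be arbitrarily large. For nondegenerate gains, these two conditions are also necessary for the reversal to hold in all such games. With one follower, the leader's utility is monotone in the size of the error, in opposite directions in the two models.

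**Index Terms:** Stackelberg game, robust optimization, water-filling, comparative statics, majorization.

## I. Introduction

In a Stackelberg game, a leader commits to an action and the followers settle into an equilibrium that the leader has anticipated. The model suits interference channels in which one user knows the network and the others only react to the interference they measure [2]. Measurements are noisy, so a cautious follower maximizes the utility it is guaranteed over a ball around its measurement. As in [1], we call the outcome with such followers the robust Stackelberg equilibrium (RSE), and the outcome with exact measurements the nominal Stackelberg equilibrium (NSE).

The closest work is that of Parsaeefard, van der Schaar and Sharafat [1] (see also [3]). Its main result, Propositions 2 and 5, says that the leader does at least as well at the RSE as at the NSE. For one follower, the argument is a first-order expansion at zero uncertainty. For several followers, it rests on the claim that all of them reduce their actions. Sum-power constraints are treated only by simulation, and there too the leader gains. Three questions remain: 1) In which networks does the conclusion hold for uncertainty of any size? 2) How much can the leader gain or lose in a given network? 3) Does the conclusion survive sum-power constraints?

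We work under assumptions A1–A5 of Section II. Proposition 1 answers the first two questions when actions are limited separately in each dimension. It gives optimal two-sided bounds and a necessary and sufficient condition, C1, for the conclusion of [1]. When followers pay for power, that conclusion can fail with two followers and arbitrarily weak interference.

Proposition 2 answers the third question for throughput games in flat channels. Under C1 and a dual condition C2, the inequality of [1] is *reversed*, for any number of followers and any budgets and radii. For nondegenerate gains, C1 and C2 characterize the networks with this property. With one follower both conditions hold automatically, and Proposition 3 gives monotonicity in the radius in both models. All these results concern the leader's utility. We do not characterize the followers' utilities or the social utility.

For simultaneous games, [4, Theorem 2] states a bound on the distance between robust and nominal equilibria, which does not sign the effect on a leader. In [5], uncertainty about cross gains drives two users toward separate bands. In [6], the leader's utility falls as the follower is allowed to be less optimal, because the leader guards against a growing set of responses. A leader guarding against its followers' responses is also studied in [7]. No such set inclusion is available when the followers are the robust players, as they are here and in the bilevel model of [8].

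Several of our tools have precedents. Aggregate comparative statics are developed in [9], and Christensen [10] gives sufficient conditions on the Jacobian for an aggregate to move in the expected direction. Conditions C1 and C2 are the *n-step vector* conditions of parametric linear complementarity [11]–[13]. For affine responses, the qualitative part of Proposition 1 is a transposed form of the monotonicity criterion in that theory. It is also known that worst-case design favors uniform power [14], and that noisy observation can destroy the value of commitment [15]. Our contributions are the optimal bounds, the monotonicity in the radius, and the reversal with its converse. The main step in the reversal is a majorization inequality between equilibria of many interacting water-filling users.

Sections II and III describe the game and the uncertainty. Section IV states the results, Section V gives examples, Section VI treats uncertain and multiple leaders, and Section VII concludes. The longer proofs are in the appendices.

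## II. System Setup

### A. Network model

A leader $0$ and followers $\mathcal N_f=\{1,\dots,N\}$ share $K$ dimensions. User $n$ chooses $a_n=(a_n^1,\dots,a_n^K)$ in a compact set $\mathcal A_n\subset\mathbb R_+^K$ and receives

$$v_n(a_n,f_n)=\sum_{k=1}^K v_n^k(a_n^k,f_n^k),\qquad f_n^k=\sigma_n^k+\sum_{m\ne n}x_{nm}^k a_m^k,$$

where $\sigma_n^k>0$ and $x_{nm}^k\ge0$. Each $v_n^k(a,f)$ is twice continuously differentiable for $f>0$. For every follower $n$ and every $k$, we assume:

- **A1)** $\partial_{aa}v_n^k<0$.
- **A2)** $v_n^k$ is nonincreasing and convex in $f$.
- **A3)** $0\le-\partial_{af}v_n^k\le -L_n^k\,\partial_{aa}v_n^k$ for a constant $L_n^k>0$.

For the leader, we assume:

- **A4)** $0\le-\partial_f v_0^k\le c^k$ for $f\ge\sigma_0^k$, with a constant $c^k>0$.

Vector inequalities are componentwise, $[t]_\pm=\max(\pm t,0)$, and $\mathbf 1_S$ is the indicator vector of $S$. Define the following column vectors and matrices, indexed by the followers:

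$$a^k=(a_n^k),\quad w^k=(x_{0n}^k),\quad g^k=(x_{n0}^k),\quad L^k=\operatorname{diag}(L_n^k),\quad M^k=I+B^k.$$

Here $B^k_{nm}=L_n^kx_{nm}^k$ for $m\neq n$, and $B_{nn}^k=0$. Our last assumption is:

- **A5)** Each $M^k$ is a P-matrix, that is, all its principal minors are positive.

A *priced power control game* has $v_n^k=\log(1+H_{nn}^ka/f)-p_n^ka$ with $p_n^k\ge0$. It satisfies A1–A4 with $L_n^k=1/H_{nn}^k$ and $c^k=1/\sigma_0^k$. In these games, the hypothesis of [1] that its matrix $\Upsilon$ is a P-matrix forces each $B^k$ to have spectral radius below one, and so implies A5.

We study two kinds of constraints.

*Per-dimension model.* Each follower's set $\mathcal A_n$ is a product of intervals.

*Sum-power model.* Every user has $\mathcal A_n=\{a_n\ge0:\sum_ka_n^k\le P_n\}$, with $P_n\ge0$, and maximizes its throughput. The channel is flat: gains and noise levels do not depend on $k$, and we drop that index from them. We rescale so that the followers' direct gains are one. Thus $v_n^k=\log(1+a/f)$, $L=I$, and $v_0^k=\log(1+Ha/f)$ with $H>0$. We write $P=(P_n)_{n\in\mathcal N_f}$.

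**Remark 1:** Utilities are called increasing in [1], but the proofs there use interior stationarity. If the followers' utilities are strictly increasing on a box, they always play their upper limits and uncertainty has no effect. We do not assume monotonicity in $a$, so both readings are covered.

### B. Game formulation

Given $a_0$, a *nominal equilibrium* is a profile in which each follower maximizes $v_n(\cdot,f_n)$ over $\mathcal A_n$. Select one such equilibrium for each $a_0$, and let $\omega_0^{NSE}$ be the supremum over $a_0$ of the resulting utility of the leader. Every statement below holds for every selection, so we need no uniqueness assumption.

## III. Uncertain Parameters

### A. Noisy observation

A robust follower with radius $\varepsilon_n\ge0$ solves

$$\max_{a_n\in\mathcal A_n}\ \min_{e_n\in\mathcal E_n}v_n(a_n,f_n+e_n),\qquad \mathcal E_n=\{e\in\mathbb R_+^K:\|e\|_2\le\varepsilon_n\}.\tag{1}$$

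This is the model of [1]. By A2, nothing is lost by excluding negative errors. A *robust equilibrium* is a profile in which every follower solves (1). We mark its actions and interference with a tilde, and define $\omega_0^{RSE}$ in the same way as $\omega_0^{NSE}$. Nominal and robust equilibria exist, because the followers' action sets are compact and convex and their payoffs are continuous and concave in their own actions [16].

The next lemma is the saddle-point form of [1, Lemma 1].

**Lemma 1:** Problem (1) has a unique solution $a_n$. There is $e_n\in\mathcal E_n$ such that $a_n$ maximizes $v_n(\cdot,f_n+e_n)$ and $e_n$ minimizes $v_n(a_n,f_n+\cdot)$. If $s_n=-\nabla_fv_n(a_n,f_n+e_n)$ is nonzero, then $e_n=\varepsilon_ns_n/\|s_n\|_2$.

*Proof:* The objective of (1) is strictly concave in $a_n$. A continuous concave–convex function on a product of compact convex sets has a saddle point [17]. By first-order optimality, $e_n$ maximizes $s_n^Te$ over $\mathcal E_n$, and $s_n\ge0$ by A2. ∎

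### B. Robust water-filling

**Lemma 2:** In the sum-power model, consider a follower with $P_n>0$. Omit its index from $a,f,e,\varepsilon$, and put $z=f+e$. There are $\mu>0$ and $\kappa\ge0$ such that

$$a^k=[\mu-z^k]_+,\qquad \sum_k a^k=P_n,\qquad e^kz^k=\kappa a^k.\tag{2}$$

Moreover:

1. If $a^k>a^l$, then $f^l-f^k\ge a^k-a^l$.
2. As $\varepsilon\to\infty$, $a^k\to P_n/K$ for all $k$, uniformly over bounded $f$.

The proof is in Appendix A.

## IV. Robust Stackelberg Equilibrium

### A. Conditions on the network

Fix a dimension and omit its index. For $S\subseteq\mathcal N_f$, let $Q_S$ be the inverse of the principal submatrix $M_{SS}$, padded with zeros to size $N\times N$. Put $Q_\emptyset=0$ and

$$\pi_S^T=w^TQ_S,\qquad \gamma_S=Q_Sg.$$

Suppose that the followers in $S$ respond with their largest slopes and the others do not respond. Then $\pi_{S,n}$ is the net effect on the leader's interference of raising follower $n$'s response by one unit. In the sum-power model, $\gamma_{S,n}$ is the power that follower $n$ withdraws per unit of the leader's power, at fixed water levels. Our two conditions, unrelated to those so labelled in [1], are

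$$\textbf{C1: }\ \pi_S\ge0\ \text{ for all }S,\qquad\qquad \textbf{C2: }\ \gamma_S\ge0\ \text{ for all }S.$$

We call C1 *strict* if $\pi_{S,n}>0$ whenever $n\in S$, and similarly for C2. A standard multilinearity argument reduces arbitrary slopes to these extreme cases.

**Lemma 3:** Let $M=I+B$ be a P-matrix and $D=\operatorname{diag}(d)$ with $d\in[0,1]^N$. Then $I+DB$ and $I+BD$ are invertible, and:

1. $(I+DB)^{-1}D$ is a convex combination of the matrices $Q_S$.
2. C1 implies $w^T(I+DB)^{-1}\ge0$, with all entries positive if C1 is strict.
3. C2 implies $(I+BD)^{-1}g\ge0$.

The conditions involve $2^N$ subsets, but their strict forms can be checked by $N$ linear programs each. The test is a version of the known link between n-step vectors and hidden Minkowski matrices [12], [13].

**Lemma 4:** $M$ is a P-matrix satisfying strict C1 if and only if, for each $n$, there is $t\in\mathbb R_+^N$ with

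$$t_n=0,\qquad (Mt)_m\ge B_{mn}\ \ (m\ne n),\qquad w^Tt<w_n.\tag{3}$$

Both lemmas are proved in Appendix B. Taking $t$ to be column $n$ of $B$ shows that $B^Tw<w$ is sufficient for A5 and C1. Applying the lemma to $(M^T,g)$ tests strict C2, for which $Bg<g$ is sufficient.

### B. Analysis of the per-dimension model

Define

$$\Lambda^\pm(\varepsilon)=\max_{S_1,\dots,S_K\subseteq\mathcal N_f}\ \sum_{n=1}^N\varepsilon_n\left(\sum_{k=1}^K\big(c^kL_n^k\,[\pi^k_{S_k,n}]_\pm\big)^2\right)^{1/2}.$$

**Proposition 1:** Consider the per-dimension model under A1–A5.

1. For all radii $\varepsilon$,
$$-\Lambda^-(\varepsilon)\le\omega_0^{RSE}-\omega_0^{NSE}\le\Lambda^+(\varepsilon).\tag{4}$$
The same bounds hold for the change in $v_0$ at each fixed $a_0$.
2. Both bounds are optimal for every network. Fix the gains, noise levels, $L$, $c$ and $\varepsilon$. Over all admissible utilities and action sets, and all radii not exceeding $\varepsilon$, the infimum of $\omega_0^{RSE}-\omega_0^{NSE}$ is $-\Lambda^-(\varepsilon)$ and the supremum is $\Lambda^+(\varepsilon)$.
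3. If C1 holds in every dimension, then $\omega_0^{RSE}\ge\omega_0^{NSE}$ for all radii. If C1 fails in some dimension, then $\omega_0^{RSE}<\omega_0^{NSE}$ in some priced power control game with the given cross gains and $H_{nn}^k=1/L_n^k$. In that game only one follower is uncertain, and its radius can be any prescribed positive number.

The proof is in Appendix C.

Under C1, some followers may increase their actions. The condition guarantees that these increases never outweigh the reductions at the leader's receiver, whichever followers are held at their limits.

### C. Analysis of the sum-power model

Let

$$\omega_0^{U}=K\log\Big(1+\frac{HP_0}{K\sigma_0+w^TP}\Big).$$

This is the leader's throughput when all users spread their power uniformly, which is a Nash equilibrium of the simultaneous game.

**Proposition 2:** Consider the sum-power model in a flat channel, under A5.

1. Suppose that C1 and C2 hold. For all budgets, noise levels, radii and $a_0$, the leader's throughput at any robust equilibrium is at most its throughput at any nominal equilibrium. The inequality is strict if C1 is strict and the two equilibria differ. Moreover,
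$$\omega_0^U\le\omega_0^{RSE}\le\omega_0^{NSE},\tag{5}$$
and $\omega_0^{RSE}\to\omega_0^U$ as $\min_n\varepsilon_n\to\infty$.
2. Suppose that the gains are nondegenerate: $w>0$, and $\gamma_{S,n}\ne0$ whenever $n\in S$. If C1 or C2 fails, then for every $K\ge2$ and all noise levels there are budgets, radii and a direct gain $H$ for which $\omega_0^{RSE}>\omega_0^{NSE}$.

The proof is in Appendix D. For a given $M$, almost every pair $(w,g)$ is nondegenerate.

A follower with a budget spends all of it, so uncertainty can only move its power. The leader profits from commitment by pushing the followers off the subchannels it uses most, and cautious followers are harder to push. The proof shows that the leader's nominal interference vector majorizes its robust one, in the sense of [18]. This holds although each follower has its own water level and its own set of active subchannels.

### D. Dependence on the radius for one follower

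For $N=1$, A5, C1 and C2 always hold, and any two radii can be compared.

**Proposition 3:** Let $N=1$. In the per-dimension model under A1–A4, $\omega_0^{RSE}$ is nondecreasing in $\varepsilon_1$. In the sum-power model in a flat channel, it is nonincreasing in $\varepsilon_1$.

The proof is in Appendix E. Table I collects the results.

**Table I.** Effect of the followers' uncertainty on the leader, under A1–A5.

| Model | Inequality | Valid in all games on the network iff | One follower, growing radius |
|---|---|---|---|
| Per-dimension | $\omega_0^{RSE}\ge\omega_0^{NSE}$ | C1 in every dimension | nondecreasing |
| Sum-power, flat | $\omega_0^{RSE}\le\omega_0^{NSE}$ | C1 and C2 (nondegenerate gains) | nonincreasing |

## V. Illustrative Examples

### A. Two followers

For $N=2$, A5 reads $B_{12}B_{21}<1$. Condition C1 reads $w_1\ge B_{21}w_2$ and $w_2\ge B_{12}w_1$. Condition C2 reads $g_1\ge B_{12}g_2$ and $g_2\ge B_{21}g_1$.

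Take a priced power control game with $K=1$, unit direct gains, $g=0$, $B_{12}=0$ and $B_{21}=\beta>0$. The matrix $\Upsilon$ of [1] is triangular with positive diagonal, so it is a P-matrix. Let only follower 1 be uncertain, and let both equilibria be interior. Follower 1 lowers its power by $\varepsilon_1$. Follower 2 raises its power by $\beta\varepsilon_1$ and gains utility. The leader's interference changes by $(\beta w_2-w_1)\varepsilon_1$.

A throughput-maximizing leader therefore loses whenever $\beta w_2>w_1$, however small the three gains are. Thus Proposition 5 of [1] does not hold at interior equilibria without a further hypothesis.

### B. An unbounded loss under sum-power constraints

Take $N=1$, $K=2$ and $g=w=H=P_0=P_1=\sigma_1=1$. Against $a_0=(0,1)$, the nominal follower plays $(1,0)$. Hence $\omega_0^{NSE}\ge\log(1+1/\sigma_0)$.

Fix any $\varepsilon_1>0$. If the robust follower used only subchannel $k$, its whole error would lie there. By (2), the other subchannel $l$ would satisfy $f_1^l\ge f_1^k+\varepsilon_1+1$, which is impossible because $|f_1^1-f_1^2|\le1$. The solution of (1) is unique and hence continuous in $a_0$. So both of its powers are at least some $\eta>0$ that depends on neither $a_0$ nor $\sigma_0$. As $\sigma_0\to0$, the nominal throughput diverges, while $\omega_0^{RSE}\le2\log(1+1/\eta)$.

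### C. Flatness cannot simply be dropped

Change the last example so that the follower's noise is $(1,3)$ and the leader's direct gains are $(1,0)$. The nominal follower plays $(1,0)$ against every $a_0$. Against $a_0=(1,0)$, the robust follower sees $f_1=(2,3)$, and the same argument shows that it moves some power to subchannel 2. The leader strictly gains. Both signs therefore occur in frequency-selective channels, so Proposition 2 does not conflict with the simulations in [1].

## VI. Extension to Uncertain and Multiple Leaders

### A. Incomplete information at the leader

In case 2 of [1], the leader knows only that the gains $x_{n0}^k$ lie in a region of size $\delta$ around their nominal values. We take these gains to be nonnegative. Let $\omega_0(\varepsilon,\delta)$ be the supremum over $a_0$ of the infimum of $v_0$ over the region.

**Proposition 4:** Assume A1–A5.

1. In the per-dimension model, $-\Lambda^-(\varepsilon)\le\omega_0(\varepsilon,\delta)-\omega_0(0,\delta)\le\Lambda^+(\varepsilon)$. If C1 holds in every dimension, then $\omega_0(0,\delta)\le\omega_0(\varepsilon,\delta)\le\omega_0(\varepsilon,0)$.
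2. In the sum-power model, if the nominal channel is flat and satisfies C1 and C2, then $\omega_0(\varepsilon,\delta)\le\omega_0^{NSE}$.

*Proof:* The bounds of Proposition 1 hold at each $a_0$ and do not involve $g$, so they survive the infimum and the supremum. The region contains the nominal gains, so $\omega_0(\varepsilon,\delta)\le\omega_0(\varepsilon,0)$. Part 2 now follows from (5). ∎

### B. Cooperating leaders

Suppose that several leaders maximize their total utility in the per-dimension model. At a fixed joint action, the other leaders act as noise, and Proposition 1 applies to each leader separately. If C1 holds in every dimension for each leader's vector $w$, the followers' uncertainty cannot reduce the leaders' optimal total utility.

## VII. Conclusion

The effect of cautious followers on a leader depends on the network and on the form of the constraints. Under A1–A5 and per-dimension limits, (4) gives the optimal bounds, and C1 is the exact condition for the leader never to lose. Under sum-power constraints in flat channels, C1 and C2 ensure that the leader never gains, and they are necessary for this when the gains are nondegenerate. We leave open a criterion for frequency-selective channels with budgets, and monotonicity in the radii with several followers.

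## Appendix A: Proof of Lemma 2

By Lemma 1, $a$ is the water-filling allocation against $z$. This gives the first two relations in (2). The vector $s$ of Lemma 1 has entries

$$s^k=\frac1{z^k}-\frac1{z^k+a^k}=\Big[\frac1{z^k}-\frac1\mu\Big]_+=\frac{a^k}{\mu z^k}.$$

It is nonzero, so $e=\varepsilon s/\|s\|_2$. This gives the third relation.

1) If $a^k>a^l$, then $z^k<z^l$, so $s^k\ge s^l$ and $e^k\ge e^l$. Also $z^l+a^l\ge\mu=z^k+a^k$. Hence $f^l-f^k\ge z^l-z^k\ge a^k-a^l$.

2) An inactive subchannel $l$ has $e^l=0$ and $f^l\ge\mu$, and an active subchannel $k$ has $e^k<\mu$. So all subchannels are active once $\varepsilon>\sqrt K\max_kf^k$. Then $e^k=\mu-a^k-f^k$, and the differences $e^k-e^l$ are bounded. Thus $e^k/\varepsilon$ and $z^k/\varepsilon$ tend to $1/\sqrt K$, uniformly over bounded $f$. By (2), $a^k/a^l\to1$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Lemma 3.* Put $p_S=\prod_{n\in S}d_n\prod_{n\notin S}(1-d_n)$. A function $F$ that is affine in each $d_n$ satisfies $F(d)=\sum_Sp_SF(\mathbf 1_S)$. For any vectors $r$ and $b$, both

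$$\det(I+DB)\qquad\text{and}\qquad -\det\begin{pmatrix}I+DB&Db\\ r^T&0\end{pmatrix}=r^T\operatorname{adj}(I+DB)\,Db$$

are such functions, since $d_n$ occurs only in row $n$. At $d=\mathbf 1_S$ they equal $\det M_{SS}$ and $(\det M_{SS})\,r^TQ_Sb$, where the empty determinant is one. Therefore

$$\det(I+DB)=\sum_Sp_S\det M_{SS}>0,\qquad (I+DB)^{-1}D=\frac{\sum_Sp_S(\det M_{SS})\,Q_S}{\sum_Sp_S\det M_{SS}}.$$

This proves part 1. For $d_n>0$, it also gives

$$\big(w^T(I+DB)^{-1}\big)_n=\frac{\sum_{S\ni n}(p_S/d_n)(\det M_{SS})\,\pi_{S,n}}{\det(I+DB)}.$$

For $S\ni n$, the quotients $p_S/d_n$ are polynomials that are nonnegative on the cube and sum to one. The formula extends to $d_n=0$ by continuity, and part 2 follows. Applying the same argument to $(B^T,g)$ gives the invertibility of $I+BD$ and part 3. ∎

*Lemma 4.* We use two standard facts [19]. First, if $Z$ has nonpositive off-diagonal entries and $Zy>0$ for some $y>0$, then $\det Z>0$ and $Z^{-1}\ge0$. Second, if $A$ is a P-matrix, then for every $b$ there is $t\ge0$ with $At\ge b$ and $t^T(At-b)=0$.

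Suppose that (3) is solvable for each $n$, which forces $w>0$. Let column $n$ of $\Xi$ be $\mathbf 1_{\{n\}}-t$, where $t$ is the solution for $n$. Both $\Xi$ and $M\Xi$ have nonpositive off-diagonal entries, and $w^T\Xi>0$. The first fact, applied to $\Xi^T$, gives $\det\Xi>0$ and $y=\Xi^{-1}\mathbf 1>0$.

For $D=\operatorname{diag}(\mathbf 1_S)$, the matrix $Z=(I+DB)\Xi=(I-D)\Xi+DM\Xi$ has nonpositive off-diagonal entries, and $Zy=(I+DB)\mathbf 1>0$. Hence $\det M_{SS}=\det Z/\det\Xi>0$, and $\pi_S^T=w^T\Xi Z^{-1}D$ is positive on $S$.

For the converse, fix $n$. Apply the second fact to $M$ without row and column $n$, with $b=(B_{mn})_{m\ne n}$, and put $t_n=0$. Let $S$ consist of $n$ and the support of $t$. The vector $\xi=\mathbf 1_{\{n\}}-t$ is supported on $S$, and $M\xi$ vanishes on $S\setminus\{n\}$. Thus $\xi=Q_S\mathbf 1_{\{n\}}/(Q_S)_{nn}$. Since $(Q_S)_{nn}$ is a ratio of principal minors, it is positive. So $w_n-w^Tt=\pi_{S,n}/(Q_S)_{nn}>0$. ∎

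## Appendix C: Proof of Proposition 1

1) Let $\psi_n^k(f)$ maximize $v_n^k(\cdot,f)$ on the follower's interval. Omitting indices, we claim that

$$0\le\psi(f)-\psi(f')\le L(f'-f)\qquad\text{for }f<f'.\tag{6}$$

The first inequality follows from A1 and $\partial_{af}v\le0$. Suppose that the second fails, and put $a=\psi(f)>a'=\psi(f')$. Optimality gives $\partial_av(a,f)\ge0\ge\partial_av(a',f')$. But along the segment from $(a,f)$ to $(a',f')$, the derivative of $\partial_av$ is at least $|\partial_{aa}v|\,(a-a'-L(f'-f))>0$. This contradiction proves (6).

Fix $a_0$, a nominal equilibrium $a$ and a robust equilibrium $\tilde a$. By Lemma 1, $\tilde a_n^k=\psi_n^k(\tilde f_n^k+e_n^k)$ with $e_n\in\mathcal E_n$. Write $e^k=(e_n^k)_n$. By (6), there is a diagonal matrix $D^k$ with entries in $[0,1]$ such that

$$\tilde a^k-a^k=-D^k\big(B^k(\tilde a^k-a^k)+L^ke^k\big).\tag{7}$$

With $e=0$, (7) and Lemma 3 show that the nominal equilibrium is unique. Treating $e$ as noise shows likewise that $a_0$ and $e$ determine $\tilde a$. In general, Lemma 3 gives probability weights $\lambda_S^k$ with

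$$\tilde f_0^k-f_0^k=-\sum_S\lambda_S^k\sum_n\pi_{S,n}^kL_n^ke_n^k.$$

By A4 and $e\ge0$, the leader's loss at $a_0$ is at most

$$\sum_kc^k[\tilde f_0^k-f_0^k]_+\le\max_{S_1,\dots,S_K}\sum_n\sum_kc^kL_n^k[\pi_{S_k,n}^k]_-\,e_n^k\le\Lambda^-(\varepsilon),$$

where the last step is the Cauchy–Schwarz inequality for each $n$. In the same way, the gain is at most $\Lambda^+(\varepsilon)$. Taking suprema over $a_0$ gives (4).

2) The functions $\Lambda^\pm$ are nondecreasing in the radii, so the bounds also hold for smaller radii. Let $S_1,\dots,S_K$ attain $\Lambda^-(\varepsilon)$, and put $\theta_n^k=c^kL_n^k[\pi_{S_k,n}^k]_-$. Give follower $n$ the radius $\varepsilon_n$ if $\theta_n\ne0$, and radius zero otherwise. Let $\mathcal A_0=[0,1]^K$, $\mathcal A_n=[0,2A]^K$, and, for $\rho>0$,

$$v_0^k=a-c^kf,\qquad v_n^k=b_n^ka-\tfrac12a^2-L_n^kaf-\rho\,\theta_n^kf.$$

These utilities satisfy A1–A4, and $\psi_n^k(f)$ is the projection of $b_n^k-L_n^kf$ onto $[0,2A]$. Choose

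$$b_n^k=\begin{cases}L_n^k\sigma_n^k+A\,(M^k\mathbf 1_{S_k})_n,&n\in S_k,\\ L_n^k\sigma_n^k,&n\notin S_k.\end{cases}$$

Followers outside $S_k$ are then silent in dimension $k$. For $A$ large, independently of $\rho$, substitution shows that the profile determined by $a_0$ and $e$ is

$$\tilde a^k=A\mathbf 1_{S_k}-Q_{S_k}^kL^k(g^ka_0^k+e^k),\tag{8}$$

with its entries on $S_k$ in $(0,2A)$. At each $a_0$, the leader's utility therefore changes by $\sum_{n,k}c^kL_n^k\pi_{S_k,n}^ke_n^k$.

By Lemma 1, the error of an uncertain follower has norm $\varepsilon_n$ and is proportional to $(\rho\theta_n^k+L_n^k\tilde a_n^k)_k$. As $\rho\to\infty$, it tends to $\varepsilon_n\theta_n/\|\theta_n\|_2$, uniformly in $a_0$ and in the equilibrium. The change in utility thus tends uniformly to $-\sum_n\varepsilon_n\|\theta_n\|_2=-\Lambda^-(\varepsilon)$. Using positive parts throughout gives $\Lambda^+(\varepsilon)$.

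3) Under C1, $\Lambda^-=0$. Suppose instead that $\pi_{S,n}^k<0$. Take $S_k=S$ and $S_l=\emptyset$ for $l\ne k$, and let only follower $n$ be uncertain. Use the action sets and the numbers $b_m^l>0$ of part 2. The priced utilities with $p_m^l=1/b_m^l$ and $H_{mm}^l=1/L_m^l$ have the same maps $\psi_m^l$, so (8) still holds.

Follower $n$ transmits only in dimension $k$, so $e_n^k=\varepsilon_n$. For every $a_0$, the interference $f_0^k$ rises by $|\pi_{S,n}^k|L_n^k\varepsilon_n$, and the other dimensions are unchanged. Let $v_0=\sum_l\log(1+a_0^l/f_0^l)$. Its $l$th term depends only on $a_0^l$, and the $k$th term has a strictly smaller maximum in the robust game. ∎

## Appendix D: Proof of Proposition 2

### Part 1

Fix $a_0$, and number the subchannels so that $a_0^1\le\dots\le a_0^K$.

*Step 1: every equilibrium is ordered.* Take any equilibrium $a$, nominal or robust, and let $k<l$. Put $u=a^k-a^l$ and

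$$\phi=(f_n^l-f_n^k)_{n\in\mathcal N_f}=(a_0^l-a_0^k)g-Bu.$$

Part 1 of Lemma 2, applied in either order, shows that $u=D\phi$ for a diagonal $D$ with entries in $[0,1]$. By C2 and Lemma 3, $\phi=(a_0^l-a_0^k)(I+BD)^{-1}g\ge0$. Hence $0\le u\le\phi$, that is,

$$a^k\ge a^l,\qquad M(a^k-a^l)\le(a_0^l-a_0^k)\,g.\tag{9}$$

In particular, $a_0^k=a_0^l$ implies $a^k=a^l$. At a nominal equilibrium with $a_n^l>0$, follower $n$ is active on both subchannels and fills them to the same level. Row $n$ of the second inequality is then an equality. This step does not use C1.

*Step 2: comparison of excess powers.* Let $a$ be nominal and $\tilde a$ robust. For each $l$, define

$$Y^l=\sum_{k\le l}(a^k-a^l),\qquad \tilde Y^l=\sum_{k\le l}(\tilde a^k-\tilde a^l),\qquad h_l=\sum_{k\le l}(a_0^l-a_0^k).$$

By (9) and the budgets, $M\tilde Y^l\le h_lg$ and $\tilde Y^l\le P$.

In each coordinate, the nominal vector meets one of these two bounds. Let $S=\{n:a_n^l>0\}$. For $n\in S$, Step 1 gives $(MY^l)_n=h_lg_n$. For $n\notin S$, (9) gives $a_n^k=0$ for all $k\ge l$, so $Y_n^l=P_n$. With $D=\operatorname{diag}(\mathbf 1_S)$, it follows that

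$$(I+DB)(Y^l-\tilde Y^l)\ge0.$$

The row vector $w^T(I+DB)^{-1}$ is nonnegative by C1 and Lemma 3. Multiplying by it gives

$$w^T(Y^l-\tilde Y^l)\ge0.\tag{10}$$

If C1 is strict and $Y^l\ne\tilde Y^l$, then (10) is strict.

*Step 3: majorization.* Let $T_l=\sum_{k\le l}(f_0^k-\tilde f_0^k)$. All followers spend their budgets, so $T_K=0$. For $l\ge2$, the left side of (10) equals $lT_{l-1}-(l-1)T_l$. Therefore

$$\frac{T_1}{1}\ge\frac{T_2}{2}\ge\dots\ge\frac{T_K}{K}=0.\tag{11}$$

*Step 4: the leader's throughput.* Put

$$r^k=-\partial_fv_0^k(a_0^k,\tilde f_0^k)=\frac{Ha_0^k}{\tilde f_0^k(\tilde f_0^k+Ha_0^k)}.$$

By (9), $\tilde f_0^k$ is nonincreasing in $k$. Hence $r^{k+1}\ge r^k$, strictly when $a_0^{k+1}>a_0^k$. Convexity in $f$ and summation by parts give

$$v_0(a_0,f_0)-v_0(a_0,\tilde f_0)\ge-\sum_kr^k(f_0^k-\tilde f_0^k)=\sum_{l<K}(r^{l+1}-r^l)\,T_l\ge0.\tag{12}$$

This proves the comparison at $a_0$, and with it the upper bound in (5).

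*Step 5: strictness and the limit.* Since $Y^{l+1}-Y^l=l(a^l-a^{l+1})$, the vectors $Y^l$ and the budgets determine the profile. If $a\ne\tilde a$, then $Y^l\ne\tilde Y^l$ for some $l\ge2$. Under strict C1, (10) and (11) give $T_i>0$ for all $i<l$. Also $a_0^l>a_0^1$, since otherwise $Y^l=\tilde Y^l=0$. Thus some term of the last sum in (12) is positive.

If the leader spreads its budget uniformly, Step 1 shows that the followers do too. Hence $\omega_0^{RSE}\ge\omega_0^U$. As all radii tend to infinity, part 2 of Lemma 2 shows that the leader's utility converges uniformly to

$$\sum_k\log\Big(1+\frac{Ha_0^k}{\sigma_0+w^TP/K}\Big),$$

whose maximum is $\omega_0^U$.

### Part 2

For $n\in S$, put $R=S\setminus\{n\}$ and $\zeta=g_n-(B\gamma_R)_n$. The vector $g-M\gamma_R$ vanishes on $R$ and equals $\zeta$ at $n$. Multiplying it by $Q_S$ gives $\gamma_S-\gamma_R=\zeta Q_S\mathbf 1_{\{n\}}$. Hence

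$$\gamma_{S,n}=\zeta\,(Q_S)_{nn},\qquad w^T\gamma_S-w^T\gamma_R=\zeta\,\pi_{S,n},\tag{13}$$

where $(Q_S)_{nn}>0$. Nondegeneracy for singletons gives $g>0$.

Set $P_0=1$. We shall choose $S$, $n$ and the budgets, with $P_m=0$ outside $S$, so that

$$w^Ta^k>J:=\frac{w^TP-(K-1)\,w^T\gamma_R}{K}\tag{14}$$

for every $a_0$, every nominal equilibrium $a$ and every $k$. We then show that uncertainty lets the leader approach the interference level $J$.

*Case (a): C2 holds and C1 fails.* Choose $n\in S$ with $\pi_{S,n}<0$. Nondegeneracy and C2 give $\gamma_{S,n}>0$. By (13), $0\le w^T\gamma_S<w^T\gamma_R$.

Take $P_m>Kg_m$ for $m\in S$. By (9), follower $m$'s powers on two subchannels differ by at most $g_m$, so it is active on all of them. At a nominal equilibrium, therefore, $a^l-a^k=(a_0^k-a_0^l)\gamma_S$ for all $k,l$. Summing over $l$ gives

$$Kw^Ta^k=w^TP-\sum_l(a_0^k-a_0^l)\,w^T\gamma_S\ge w^TP-(K-1)\,w^T\gamma_S>KJ.$$

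*Case (b): C2 fails.* Choose a minimal $S$ for which some $\gamma_{S,n}<0$. Then $R\ne\emptyset$, the subnetwork $R$ satisfies C2, and $\zeta<0$ by (13). Set $P_m=(K-1)\gamma_{R,m}$ for $m\in R$, and $P_n=\tau>0$. Then $J=w_n\tau/K$. We claim that (14) holds for small $\tau$.

Otherwise there is a sequence $\tau\to0$, with leader actions and nominal equilibria such that $w^Ta^K\le w_n\tau/K$ after renumbering the subchannels. Pass to a convergent subsequence. Water-filling is continuous, so the limit $\bar a$ is a nominal equilibrium of the subnetwork $R$ against the limit $\bar a_0$. Since $w>0$, we have $\bar a^K=0$.

Apply Step 1 to this subnetwork. For $l<K$, it gives, on the rows in $R$,

$$M\bar a^l\le[\bar a_0^K-\bar a_0^l]_+\,g\le g.$$

Here we used that $\bar a^l=0$ when $\bar a_0^l\ge\bar a_0^K$. On these rows, the left sides sum to $(K-1)M\gamma_R=(K-1)g$, so every inequality is an equality. Thus $\bar a^l=\gamma_R$ and $\bar a_0^K-\bar a_0^l=1$ for all $l<K$.

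Along the subsequence, it follows that $f_n^K-f_n^l\to\zeta<0$ for all $l<K$. For small $\tau$, follower $n$ then puts all its power on subchannel $K$. This gives $w^Ta^K\ge w_n\tau>w_n\tau/K$, a contradiction. Fix $\tau$ so that (14) holds.

*The robust game.* In either case, let only follower $n$ be uncertain, and let $a_0=(0,\dots,0,1)$. Take any limit point $\bar a$ of robust equilibria as $\varepsilon_n\to\infty$. By Lemma 2, follower $n$ is uniform in $\bar a$. The followers in $R$ are therefore at a nominal equilibrium of a flat game with increased noise, and Step 1 applies to that game. Hence $\bar a^1=\dots=\bar a^{K-1}$.

Put $u=\bar a^1-\bar a^K$ and $V=\{m\in R:\bar a_m^K>0\}$. Then $u$ is supported on $R$, and $(Mu)_m=g_m$ on $V$. In case (a), $V=R$. In case (b), $u_m=P_m/(K-1)=\gamma_{R,m}$ for $m\in R\setminus V$. In both cases, $u-\gamma_R$ is supported on $V$ and $M(u-\gamma_R)$ vanishes on $V$. By A5, $u=\gamma_R$. Since $K\bar a^K=P-(K-1)u$, we get $w^T\bar a^K=J$.

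The pairs consisting of a leader action and a nominal equilibrium form a compact set. So the left side of (14) has a minimum $J_1>J$. Choose $J_2\in(J,J_1)$. For large $\varepsilon_n$, every robust equilibrium at $a_0=(0,\dots,0,1)$ has $w^T\tilde a^K\le J_2$. Therefore

$$\omega_0^{RSE}\ge\log\Big(1+\frac H{\sigma_0+J_2}\Big),\qquad \omega_0^{NSE}\le\frac H{\sigma_0+J_1}.$$

The followers' equilibria do not depend on $H$, and for small $H$ the first bound exceeds the second. ∎

## Appendix E: Proof of Proposition 3

Fix $a_0$, and with it the follower's interference $f$. Omit the follower's index. Let $(a,e)$ and $(\hat a,\hat e)$ be saddle points for radii $\varepsilon<\hat\varepsilon$, and put $z=f+e$ and $\hat z=f+\hat e$. It suffices to compare the leader's utilities at $a_0$.

*Per-dimension model.* We show that $\hat a\le a$, which gives the claim by A4. For $\varepsilon=0$ this follows from (6), so let $\varepsilon>0$. Define $s^k(t)=-\partial_fv^k(\psi^k(t),t)$. For $t'<t$, convexity in $f$ and the optimality of $\psi^k$ give

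$$\begin{aligned}s^k(t)(t-t')&\le v^k(\psi^k(t),t')-v^k(\psi^k(t),t)\\&\le v^k(\psi^k(t'),t')-v^k(\psi^k(t'),t)\le s^k(t')(t-t').\end{aligned}$$

So $s^k(t')\ge s^k(t)$, strictly if $\psi^k(t')\ne\psi^k(t)$. By Lemma 1, there are $\lambda,\hat\lambda\ge0$ with $s^k(z^k)=\lambda e^k$ and $s^k(\hat z^k)=\hat\lambda\hat e^k$ for all $k$. Moreover, $\|\hat e\|_2=\hat\varepsilon$ if $\hat\lambda>0$.

Suppose that $\hat a^k>a^k$. Then $\hat e^k<e^k$ and $\hat\lambda\hat e^k>\lambda e^k$, so $\hat\lambda>\lambda$. Hence $\|\hat e\|_2>\|e\|_2$, and $\hat e^l>e^l$ for some $l$. This gives $s^l(\hat z^l)>s^l(z^l)$, although $s^l$ is nonincreasing. The contradiction proves $\hat a\le a$.

*Sum-power model.* We may assume $P_1>0$. Let $(\mu,\kappa)$ and $(\hat\mu,\hat\kappa)$ be as in (2). By (2), subchannel $k$ is active exactly when $f^k$ is below the water level.

We first show that $\hat\mu>\mu$. Suppose that $\hat\mu\le\mu$. Then the support $V$ of $\hat a$ lies in the support of $a$. For $k\in V$,

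$$a^k\le\hat a^k\quad\Longrightarrow\quad z^k\ge\hat z^k\ \text{ and }\ e^k\ge\hat e^k.$$

The budgets are equal, so some $k\in V$ has $a^k\le\hat a^k$. For this $k$, $\kappa=e^kz^k/a^k\ge\hat\kappa$. For any $k\in V$ with $a^k>\hat a^k$, (2) now gives $e^k(f^k+e^k)\ge\hat e^k(f^k+\hat e^k)$, so again $e^k\ge\hat e^k$. Outside $V$, $\hat e^k=0$. Thus $\varepsilon\ge\|e\|_2\ge\|\hat e\|_2=\hat\varepsilon$, a contradiction.

Next we show that the two allocations cross only once. For $t\in(0,\mu)$, let $\alpha(t)\in(0,\mu)$ be the unique solution of

$$t=\mu-\alpha-\frac{\kappa\alpha}{\mu-\alpha},$$

and define $\hat\alpha$ in the same way. By (2), $a^k=\alpha(f^k)$ and $\hat a^k=\hat\alpha(f^k)$ whenever $f^k<\mu$. Put $y=\mu-\alpha$, so that $\kappa=(y-t)y/\alpha$. Differentiation gives

$$-\frac1{\alpha'(t)}=1+\frac{\kappa\mu}{y^2}=2+\frac{y-t}{\alpha}-\frac ty.$$

For fixed $t>0$ and $\alpha>0$, the last expression is strictly increasing in $y$. Where $\hat\alpha(t)=\alpha(t)$, we have $\hat y>y$, and therefore $\hat\alpha'(t)>\alpha'(t)$. So once $\hat\alpha-\alpha$ is nonnegative, it stays nonnegative on the rest of $(0,\mu)$. For $f^k\ge\mu$, we have $\hat a^k\ge0=a^k$.

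Order the subchannels by increasing $a_0^k$, so that $f^k$ is nondecreasing. The sequence $a^k-\hat a^k$ has no positive term after a nonpositive one, and it sums to zero. Its partial sums are therefore nonnegative. Also, $\hat a^k$ is nonincreasing by (9). Step 4 of Appendix D now applies with $\hat a$ in place of $\tilde a$, and shows that the leader's throughput is no larger at radius $\hat\varepsilon$ than at radius $\varepsilon$. ∎
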